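# Speedy Q-Learning without Error Propagation: A Short Proof of the Finite-Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the performance bound of Azar, Munos, Ghavamzadeh and Kappen for synchronous speedy Q-learning (SQL), with their constants. It rests on one identity: after $k$ rounds, $k$ times the Bellman residual of the current iterate equals a martingale plus a bounded term. Neither error propagation nor a maximal inequality is needed. For nonnegative initial values the stochastic term improves by a factor $\gamma/2$, and the identity also bounds the loss of the greedy policy with no additional power of the horizon. We further show that the published asynchronous bound is false for the algorithm as written, and we prove it, with the same constants, when each round uses only the first sample of every state-action pair.

## 1. Introduction

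Model-free reinforcement learning estimates the optimal action-value function $Q^*$ of a Markov decision process (MDP) from sampled transitions, without storing a transition model. Q-learning (Watkins, 1989) does this by averaging noisy evaluations of the Bellman operator $\mathcal T$. With learning step $1/(k+1)$ it can be very slow when the discount factor $\gamma$ is near one. Azar et al. (2011) added a correction involving the previous iterate. Their algorithm, SQL, reaches accuracy $\epsilon$ on $n$ state-action pairs after $\tilde O\big(n/((1-\gamma)^4\epsilon^2)\big)$ transitions.

Their analysis views SQL as perturbed value iteration. It compares $Q_k$ with $\mathcal TQ_{k-1}$, solves the resulting recursion for $\|Q^*-Q_k\|$, and controls the accumulated noise at all earlier rounds simultaneously.

We compare $Q_k$ with $\mathcal TQ_k$ instead. Let $P$ be the transition matrix and $P_j$ its sample in round $j$. There is a bounded sequence of functions $v_j$ for which

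$$
kQ_k=kr+\gamma\sum_{j=0}^{k-1}P_jv_j,
\qquad
k\,\mathcal TQ_k=kr+\gamma\sum_{j=1}^{k}Pv_j .
$$

These expressions differ by a martingale and two end terms. So $Q_k$ nearly solves the Bellman equation, and is therefore close to $Q^*$.

Section 2 fixes the notation. Section 3 describes the algorithms, states the results and discusses earlier work. Section 4 gives the proofs, and Section 5 concludes. Numbered results of Azar et al. refer to the long version of their paper. Their lower bound is a separate result, which we do not treat.

## 2. Preliminaries

Consider an MDP with states $\mathcal X$, actions $\mathcal A$, reward function $r$ on $\mathcal Z=\mathcal X\times\mathcal A$, and discount factor $\gamma\in(0,1)$. Put $\beta=1/(1-\gamma)$ and write $\|\cdot\|$ for the supremum norm. For $v:\mathcal X\to\mathbb R$ and $Q:\mathcal Z\to\mathbb R$, define

$$
(Pv)(z)=\sum_yP(y|z)v(y),\qquad (\mathcal MQ)(x)=\max_aQ(x,a),\qquad \mathcal TQ=r+\gamma P\mathcal MQ .
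$$

The operator $\mathcal T$ is a $\gamma$-contraction with fixed point $Q^*$, and $V^*=\mathcal MQ^*$. From $\|Q-Q^*\|\le\|Q-\mathcal TQ\|+\gamma\|Q-Q^*\|$ we get

$$
\|Q-Q^*\|\le\beta\,\|Q-\mathcal TQ\|. \tag{1}
$$

**Assumption A1 (Boundedness)** *The set $\mathcal Z$ has $n<\infty$ elements, $r$ takes values in $[0,1]$, and the initial estimate satisfies $\|Q_0\|\le\beta$.*

The condition on $Q_0$ is the one imposed in Lemmas 9, 11 and 13 of Azar et al. Let $I$ be the smallest interval containing $[0,\beta]$ and the values of $Q_0$, and let $B$ be its length. Then $B\le2\beta$, and $B=\beta$ if $Q_0\ge0$. Both $Q^*$ and $V^*$ take values in $I$.

The next assumption is used only in the asynchronous setting, where the data form one trajectory $(X_t,A_t)_{t\ge0}$ with $A_t\sim\pi(\cdot|X_t)$.

**Assumption A2 (Expected cover time)** *From any state, the expected number of transitions that $\pi$ needs to try every pair in $\mathcal Z$ is at most $L<\infty$.*

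Throughout, $T\ge1$ is an integer and $\delta\in(0,1)$.

## 3. Speedy Q-Learning

### 3.1 Synchronous and Asynchronous Algorithms

SQL works in rounds $k=0,1,\dots$. Round $k$ produces an empirical transition matrix $P_k$ and the operator $\mathcal T_kQ=r+\gamma P_k\mathcal MQ$. With $Q_{-1}=Q_0$, the update is

$$
(k+1)Q_{k+1}=kQ_k+k\,\mathcal T_kQ_k-(k-1)\,\mathcal T_kQ_{k-1}. \tag{2}
$$

We write $\widehat Q_T$ for the output when the budget is $T$ transitions.

*Synchronous SQL* (Algorithm 1 of Azar et al.) draws a fresh state $y_k(z)\sim P(\cdot|z)$ for every $z$ and sets $(P_kv)(z)=v(y_k(z))$. Its output is $\widehat Q_T=Q_{\lceil T/n\rceil}$.

*Asynchronous SQL* ends a round as soon as every pair has been tried in it. Formally, $\sigma_0=0$, and $\sigma_{k+1}$ is the least $t$ such that the pairs $(X_u,A_u)$, $\sigma_k\le u<t$, exhaust $\mathcal Z$. The output is $\widehat Q_T=Q_{K(T)}$, where $K(T)=\max\{k:\sigma_k\le T\}$. We distinguish two versions.

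- In the *every-visit* version (Algorithm 2 of Azar et al.), $P_k(\cdot|z)$ is the empirical distribution of all successors of $z$ observed in round $k$.
- In the *first-visit* version, $(P_kv)(z)=v(y_k(z))$, where $y_k(z)$ is the first such successor.

### 3.2 Main Theoretical Results

Inequality (4) below is Theorem 2 of Azar et al. Inequality (3) is the estimate that our argument yields directly.

**Theorem 1 (Synchronous SQL)** *Assume A1 and let $k=\lceil T/n\rceil$. With probability at least $1-\delta$, synchronous SQL satisfies both*

$$
\|Q_k-\mathcal TQ_k\|\le\gamma B\left[\frac1k+\sqrt{\frac{\log\frac{2n}\delta}{2k}}\right] \tag{3}
$$

*and*

$$
\|Q^*-\widehat Q_T\|\le\beta^2\left[\frac{\gamma n}{T}+\sqrt{\frac{2n\log\frac{2n}\delta}{T}}\right]. \tag{4}
$$

*If $Q_0\ge0$, the square root in (4) may be multiplied by $\gamma/2$.*

**Corollary 2 (Greedy policy)** *On the same event, if $\mu$ is greedy for $\widehat Q_T$, then $\|V^*-V^\mu\|$ is at most $2\beta$ times the right side of (3).*

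Theorem 3 of Azar et al. asserts the next bound for the every-visit algorithm. We prove it for the first-visit algorithm and show that the original assertion cannot hold.

**Theorem 3 (First-visit asynchronous SQL)** *Assume A1 and A2. With probability at least $1-\delta$, first-visit SQL satisfies*

$$
\|Q^*-\widehat Q_T\|\le\beta^2\left[\frac{\gamma eL\log\frac2\delta}{T}+\sqrt{\frac{2eL\log\frac2\delta\,\log\frac{4n}\delta}{T}}\right]. \tag{5}
$$

**Proposition 4 (Every-visit SQL is inconsistent)** *For every $\gamma\in(0,1)$ there is a two-state MDP satisfying A1 and A2 on which every-visit SQL does not converge almost surely to $Q^*$. The guarantee (5) fails for this algorithm, even if its right side is multiplied by a constant.*

### 3.3 Relation to the Existing Results

#### 3.3.1 Earlier Proofs for SQL

The proofs of the SQL bound known to us are those of Azar et al. and of John et al. (2020), who treat a generalization with a relaxation parameter. Both follow the plan in the middle column of Table 1.

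| Step | Earlier proofs | This paper |
|---|---|---|
| Bounded increments | induction | the same induction, for an interval |
| Summing the updates | relates $Q_k$ to $\mathcal TQ_{k-1}$ | relates $Q_k$ to $\mathcal TQ_k$ |
| Error propagation | induction giving a discounted sum of all past martingale norms | not needed |
| Concentration | maximal inequality over all rounds | Azuma–Hoeffding at one round |

*Table 1: Steps in the proof of the synchronous bound.*

The boundedness argument is an idea of Azar et al. (their Lemma 9). Our martingale is theirs up to a scalar, and our formula for $kQ_k$ is a form of their Lemma 10. We prove these facts below. Our contribution is to expand $k\mathcal TQ_k$ in the same bounded increments, which leaves no error recursion to solve.

The original proof bounds the noise increments and $\|Q^*-Q_0\|$ by $\beta$. This is valid for $0\le Q_0\le\beta$, but can fail for signed $Q_0$. Theorem 1 gives the stated constants for all $\|Q_0\|\le\beta$.

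#### 3.3.2 Residual Bounds and Sampling Bias

Without noise, SQL is an anchored iteration in the sense of Halpern (1967), with anchor $\mathcal TQ_0$. Bounding the residual through the distance between successive iterates is standard for such methods (Sabach and Shtern, 2017). Lee et al. (2025) obtain Bellman residual bounds by combining anchoring with sampled value differences, which is close in spirit to our argument. Their algorithm uses adaptively sized batches, so their results do not give (4).

The passage from residuals to greedy policies is classical (Williams and Baird, 1993). The bias behind Proposition 4 is of the same kind as that of every-visit Monte Carlo estimation (Singh and Sutton, 1996).

## 4. Analysis

We first prove a deterministic lemma that holds for all three algorithms. Theorem 1 then follows from the Azuma–Hoeffding inequality. The asynchronous results are proved in Sections 4.1 and 4.2. Define

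$$
v_j=j\,\mathcal MQ_j-(j-1)\,\mathcal MQ_{j-1}\quad(j\ge0),
\qquad
W_k=\sum_{j=0}^{k-1}(P_j-P)v_j .
$$

**Lemma 5 (Residual identity)** *Assume A1, and let $P_0,P_1,\dots$ be arbitrary transition matrices in (2). Then every $v_j$ takes values in $I$. For $k\ge1$ we have $\|Q_k-Q^*\|\le\gamma B$ and*

$$
k\,(Q_k-\mathcal TQ_k)=\gamma W_k+\gamma P(v_0-v_k). \tag{6}
$$

**Proof** The update (2) reads

$$
(j+1)Q_{j+1}=jQ_j+r+\gamma P_jv_j. \tag{7}
$$

Summing (7) gives the first formula below, and $\sum_{j=1}^kv_j=k\mathcal MQ_k$ gives the second:

$$
kQ_k=kr+\gamma\sum_{j=0}^{k-1}P_jv_j,
\qquad
k\,\mathcal TQ_k=kr+\gamma\sum_{j=1}^{k}Pv_j. \tag{8}
$$

Their difference is (6).

The function $v_0=\mathcal MQ_0$ takes values in $I$. If $v_j$ does, so does the convex combination $r+\gamma P_jv_j=(1-\gamma)(\beta r)+\gamma P_jv_j$. Adding an element of $I$ to each entry of a finite list changes its maximum by an element of $I$. Hence

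$$
v_{j+1}=\mathcal M(jQ_j+r+\gamma P_jv_j)-\mathcal M(jQ_j)
$$

takes values in $I$ too. Finally, comparing (8) with $Q^*=r+\gamma PV^*$ gives $\|Q_k-Q^*\|\le\gamma B$. ∎

We use the following classical result. The proof of Theorem 1 needs only part (a).

**Proposition 6 (Hoeffding, 1963; Azuma, 1967)** *Let $(\mathcal F_j)$ be a filtration, and let $U_j$ be $\mathcal F_{j+1}$-measurable with values in a fixed interval of length $B$. Put $S_k=\sum_{j<k}\big(U_j-\mathbb E[U_j|\mathcal F_j]\big)$.*

*(a) For $k\ge1$ and $\ell>0$, $\ \mathbb P\big(|S_k|>B\sqrt{k\ell/2}\big)\le2e^{-\ell}$.*

*(b) For real $\lambda$, the process $\exp(\lambda S_k-k\lambda^2B^2/8)$ is a supermartingale.*

**Proof of Theorem 1** Put $\ell=\log(2n/\delta)$, and let $\mathcal F_j$ be generated by the samples drawn before round $j$. The function $v_j$ is $\mathcal F_j$-measurable. So for each $z$, the variable $U_j=v_j(y_j(z))$ lies in $I$ and has conditional mean $(Pv_j)(z)$. By Proposition 6(a) and a union bound over $z$,

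$$
\|W_k\|\le B\sqrt{k\ell/2}
$$

with probability at least $1-\delta$. Since $\|v_0-v_k\|\le B$, identity (6) gives (3). If $Q_0\ge0$, then $B=\beta$, and (1) together with $k\ge T/n$ gives (4) with the extra factor $\gamma/2$.

For signed $Q_0$, only the constants remain to be checked. Put $s=\sqrt{2\ell/k}$. When $\ell\ge1$, we have

$$
\|Q^*-Q_k\|\le\min\Big\{2\beta,\ \gamma\beta^2\Big(\frac2k+s\Big)\Big\}\le\beta^2\Big(\frac\gamma k+s\Big). \tag{9}
$$

The first inequality follows from Lemma 5, (1), (3) and $B\le2\beta$. The second is immediate if $\beta s\ge2$, and otherwise follows from $1/k\le s^2/2<(1-\gamma)s$. This proves (4) for $n\ge2$, since then $\ell>1$. If $n=1$, then $W_k=0$ and $\gamma/k\le s$, so the error is at most $2\gamma\beta^2/k\le\beta^2(\gamma/k+s)$. ∎

**Proof of Corollary 2** The Bellman operator of $\mu$ is a $\gamma$-contraction with fixed point $Q^\mu$, and it agrees with $\mathcal T$ at $Q_k$. As in (1), $\|Q_k-Q^\mu\|\le\beta\|Q_k-\mathcal TQ_k\|$. Thus both $V^\mu$ and $V^*$ lie within $\beta\|Q_k-\mathcal TQ_k\|$ of $\mathcal MQ_k$. ∎

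### 4.1 Proof of Theorem 3: The Asynchronous Bound

The number of completed rounds is now random. We bound it from below by a version of the exponential moment lemma of Khas'minskii (1959).

**Lemma 7** *Under A2, $\ \mathbb P(K(T)<k)\le2^ke^{-T/(2L)}$ for every integer $k\ge1$.*

**Proof** Condition on the history at the start of a round. Let $\tau$ be the length of that round, and put $g(t)=\mathbb E(\tau-t)^+$ for $t\ge0$. The function $g$ is continuous and piecewise linear, with $g(0)\le L$. Applying A2 after $\lfloor t\rfloor$ steps gives, for noninteger $t$,

$$
g(t)\le g(\lfloor t\rfloor)\le L\,\mathbb P(\tau>t)=-Lg'(t).
$$

Hence $g(t)\le Le^{-t/L}$. With $\theta=1/(2L)$, Taylor's formula yields

$$
\mathbb Ee^{\theta\tau}=1+\theta g(0)+\theta^2\int_0^\infty e^{\theta t}g(t)\,dt\le1+\tfrac12+\tfrac12=2 .
$$

Conditioning round by round gives $\mathbb Ee^{\theta\sigma_k}\le2^k$. Now apply Markov's inequality to $\{K(T)<k\}=\{\sigma_k>T\}$. ∎

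**Proof of Theorem 3** Put

$$
m=\frac{T}{eL\log(2/\delta)},\qquad \ell=\log\frac{4n}\delta>1,\qquad s=\sqrt{2\ell/m}.
$$

The right side of (5) is $\beta^2(\gamma/m+s)$, and Lemma 7 becomes

$$
\mathbb P(K(T)<k)\le2^k(\delta/2)^{em/2}. \tag{10}
$$

*Suppose $m\ge6$.* Then $em/2\ge\lceil m\rceil+1$, so (10) gives $K(T)\ge m$ with probability at least $1-\delta/2$.

Let $\mathcal F_j$ be the history up to and including $X_{\sigma_j}$. The first visit to $z$ in round $j$ occurs at an almost surely finite stopping time. By the strong Markov property, $y_j(z)$ has law $P(\cdot|z)$ given $\mathcal F_j$. It is also $\mathcal F_{j+1}$-measurable, so Proposition 6(b) applies to $W_k(z)$.

By the inequality of Ville (1939), a nonnegative supermartingale started at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. Take $\lambda=\sqrt{8\ell/m}/B$, and apply this for every $z$ and both signs of $\lambda$. With probability at least $1-\delta/2$,

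$$
\frac{\|W_k\|}k\le\frac{\ell}{\lambda k}+\frac{\lambda B^2}8\le B\sqrt{\frac{\ell}{2m}}\le\beta s
\qquad\text{for all }k\ge m .
$$

When both events occur, Lemma 5 and (1) bound the error by $\min\{2\beta,\gamma\beta^2(2/m+s)\}$. The second inequality of (9), whose proof holds with the real number $m$ in place of $k$, gives (5).

*Suppose $m<6$.* Then $s>1/2$. Whenever $K(T)\ge1$, Lemma 5 bounds the error by $2\gamma\beta\le\beta^2/2\le\beta^2s$. This event is certain if $n=1$. By (10), it has probability at least $1-\delta$ if $m\ge2/e$. In the remaining case, $n\ge2$ and $m<2/e$, so $s^2>e\log8>4$. Then (5) holds because the error never exceeds $2\beta$. ∎

### 4.2 Proof of Proposition 4: The Counterexample

Take $\mathcal X=\{0,1\}$, a single action, $P(y|x)=1/2$, $r(x)=x$ and $Q_0=0$. Then $Q^*(1)-Q^*(0)=1$.

Suppose that round $k$ starts at $x$. It makes $G_k$ transitions from $x$, of which only the last changes the state, where $\mathbb P(G_k=i)=2^{-i}$ for $i\ge1$. It then makes one transition from $1-x$ and ends. In particular, A2 holds with $L=3$. Let $C_k$ indicate whether this final transition changes the state. The pair $(G_k,C_k)$ is independent of the earlier rounds. For either value of $x$, the every-visit matrix satisfies

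$$
\rho_k:=P_k(1|1)-P_k(1|0)=1-P_k(0|1)-P_k(1|0)=1-\frac1{G_k}-C_k .
$$

Since $\mathbb E[1/G_k]=\sum_{i\ge1}2^{-i}/i=\log2$, we have $\mathbb E\rho_k=-c$, where $c=\log2-\frac12\in(0,1)$. An unbiased $P_k$, which the original proof assumes, would give $\mathbb E\rho_k=0$.

With one action, (7) says that $v_{k+1}=r+\gamma P_kv_k$. The differences $\Delta_k=v_k(1)-v_k(0)$ therefore satisfy $\Delta_{k+1}=1+\gamma\rho_k\Delta_k$. By independence, $\mathbb E\Delta_{k+1}=1-\gamma c\,\mathbb E\Delta_k$, so $\mathbb E\Delta_k\to1/(1+\gamma c)$. As $Q_k=\frac1k\sum_{j=1}^kv_j$, it follows that

$$
\mathbb E\big[Q_k(1)-Q_k(0)\big]\longrightarrow\frac1{1+\gamma c}<1 .
$$

The iterates are bounded by Lemma 5, so dominated convergence rules out $Q_k\to Q^*$ almost surely.

If (5), or a constant multiple of it, held for all $T$ and $\delta$, then the choice $\delta=(T+1)^{-2}$ and the Borel–Cantelli lemma would give $\widehat Q_T\to Q^*$ almost surely. Since $\widehat Q_{\sigma_k}=Q_k$, this is a contradiction. ∎

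## 5. Conclusions and Future Work

The synchronous SQL bound follows from the identity (6), the boundedness of its increments, and the Azuma–Hoeffding inequality at a single time. Because the argument controls the Bellman residual, it also controls the greedy policy. The identity holds for any sampling scheme, but concentration requires conditionally unbiased samples. Along a trajectory, first visits have this property, whereas averages over a cover period need not.

The first-visit rule discards observations. It would be useful to find a version of asynchronous SQL that uses all of them and still admits an identity as simple as (6).

## References

M. G. Azar, R. Munos, M. Ghavamzadeh, and H. J. Kappen. Speedy Q-learning. In *Advances in Neural Information Processing Systems 24*, pages 2411–2419, 2011. Long version: Speedy Q-learning: A computationally efficient reinforcement learning algorithm with a near-optimal rate of convergence, manuscript.

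K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19:357–367, 1967.

B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the American Mathematical Society*, 73:957–961, 1967.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

I. John, C. Kamanchi, and S. Bhatnagar. Generalized speedy Q-learning. *IEEE Control Systems Letters*, 2020. arXiv:1911.00397.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 4:309–318, 1959.

J. Lee, M. Bravo, and R. Cominetti. Near-optimal sample complexity for MDPs via anchoring. arXiv:2502.04477, 2025.

S. Sabach and S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM Journal on Optimization*, 27:640–660, 2017.

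S. P. Singh and R. S. Sutton. Reinforcement learning with replacing eligibility traces. *Machine Learning*, 22:123–158, 1996.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

C. J. C. H. Watkins. *Learning from Delayed Rewards*. PhD thesis, King's College, Cambridge, 1989.

R. J. Williams and L. C. Baird. Tight performance bounds on greedy policies based on imperfect value functions. Technical Report NU-CCS-93-14, Northeastern University, 1993.
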